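# Optimal peristaltic pumping at high Reynolds number

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the peristaltic waves of least power in the limit of large Reynolds number. The setting is steady two dimensional Navier–Stokes flow in a periodic channel with inextensible walls and no pressure rise. The amplitude and shape of the wave are unrestricted. Consider pumps whose power is $O(1/Re)$, whose wall speeds have positive limits, and whose area and flux tend to $A$ and $Q\neq A$. We prove that a subsequence converges to a straight channel carrying finitely many rigidly rotating discs. Conversely, every such configuration is a limit of exact Navier–Stokes pumps, with convergence of the power. This solves the optimization problem of Walker and Shelley as $Re\to\infty$. If $0<Q<A$ and $Q$ is not a multiple of $\pi/4$, the least power tends to $4\pi\lceil 4Q/\pi\rceil\mu c^2$, where $\mu$ is the viscosity and $c$ is the wave speed. Imposing up-down symmetry changes the limit to $8\pi\lceil 2Q/\pi\rceil\mu c^2$, and requiring the walls to be graphs makes it infinite.

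## 1. Introduction

The gut, the ureter and many mechanical pumps move fluid by passing a wave along a flexible wall. A basic design question is which wave delivers a given flux with the least power. The classical theory assumes long waves and negligible inertia [1], and most computations beyond that regime prescribe the wave shape in advance [2].

Walker and Shelley [3] posed the question for arbitrary shapes and the full Navier–Stokes equations, and computed local minimizers up to $Re=500$. At large flux their channels lose up-down symmetry, overhang, and enclose one rotating bolus in a bag. Bonnet, Liu and Veerapaneni [4] computed optimal shapes for Stokes flow, with wall speeds chosen so that the wall material does not drift. To our knowledge, no global optimality result is known for the problem with inertia.

In this paper, we solve the problem of [3] as $Re\to\infty$, for fixed area $A$ and fixed flux $0<Q<A$ that is not a multiple of $\pi/4$. The solution follows from a rigidity theorem that does not assume optimality. If the power is $O(1/Re)$, the wall speeds have positive limits and $Q\ne A$, then the only possible limit shapes are straight channels with circular boluses attached. For the walls of [3], each bolus costs $4\pi\mu c^2$ whatever its size, so the least power is a staircase function of the flux. For the walls of [4], and $Q\notin\{0,A\}$, we reduce the limiting problem to an explicit minimization over the radii of the discs.

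The mechanism combines two classical ideas. By the Prandtl–Batchelor principle [5], vorticity becomes uniform in regions of closed streamlines. Without a strong boundary layer, the limit flow must also have constant speed along each wall, which is an overdetermined problem of Serrin type [6]. Drivas, Iyer and Nguyen [7] point out this connection for a fixed bounded domain. Gui, Xie and Xu [8] prove constancy of the vorticity on a fixed smooth domain, assuming strong local convergence to a classical Euler flow. Here the domains vary with no control on their curvature, the only bound is on the power, and the fluid region disconnects in the limit. Constant vorticity, boundary regularity and the overdetermined condition must all be derived from that one bound.

The direction of the wall motion matters. When the two walls move in opposite directions, there are curved periodic bands with constant vorticity and constant wall speed [9,10]. We exclude curved bands for walls moving in the same direction by adapting the moving plane arguments of [6,11]; see [12] for a related result on laminar flows. Our construction of efficient pumps joins discs to a strip through the hairpin domain of [13]. Dávila, del Pino, Musso and Wheeler [14] used this geometry to construct overhanging water waves.

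Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 prove the rigidity theorem, and Section 6 gives the construction. In Section 7 we compute the optimal power and compare it with the numerical results of [3]. Section 8 discusses what remains open.

## 2. Fluid problem

### 2.1. Governing equations in wave frame

Lengths are measured in wavelengths $L$ and velocities in units of $c$, and $Re=\rho cL/\mu$. We work on the cylinder $\mathcal C=(\mathbb R/\mathbb Z)\times\mathbb R$ with coordinates $(x,y)$.

A *channel* is the open region $\Omega$ between two disjoint, simple, closed, non-contractible $C^2$ curves. These are the lower wall $\Gamma^-$ and the upper wall $\Gamma^+$, with lengths $\ell^\pm$. Let $\nu$ be the outward unit normal and $\tau=(-\nu_2,\nu_1)$.

A *pump* consists of a channel, two wall speeds $a,b>0$, and a weak solution $\mathbf u\in H^1(\Omega)$ of

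$$
\begin{aligned}
&(\mathbf u\cdot\nabla)\mathbf u+\nabla p=Re^{-1}\Delta\mathbf u,\qquad \nabla\cdot\mathbf u=0\quad\text{in }\Omega,\\
&\mathbf u=b\tau\ \text{ on }\Gamma^+,\qquad \mathbf u=-a\tau\ \text{ on }\Gamma^-.
\end{aligned}\tag{1}
$$

The pressure is periodic, which is the case of free pumping. Solutions are smooth inside $\Omega$. They need not be unique, and we admit all of them.

We say that a pump has *unit speed* if $a=b=1$, as in [3]. It is *tethered* if $a=\ell^-$ and $b=\ell^+$, as in [4].

Write $\mathbf u=\nabla^\perp\psi=(-\psi_y,\psi_x)$ and $\omega=\Delta\psi$. For some constant $q$, the boundary conditions become

$$
\psi=0,\ \ \nabla\psi=-a\nu\ \text{ on }\Gamma^-,\qquad \psi=q,\ \ \nabla\psi=b\nu\ \text{ on }\Gamma^+. \tag{2}
$$

### 2.2. Relevant quantities

The area is $A=|\Omega|$, and the mean flux in the lab frame is

$$
Q=\int_\Omega(u_1+1)=A-q .
$$

Let $D(\mathbf u)=\nabla\mathbf u+(\nabla\mathbf u)^\dagger$. The input power is the viscous dissipation $J=\frac1{2Re}\int_\Omega|D(\mathbf u)|^2$. We use the rescaled power $E=Re\,J$, so that the dimensional power per wavelength is $\mu c^2E$. By Appendix A,

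$$
E=\int_\Omega|\nabla\mathbf u|^2=\int_\Omega\omega^2. \tag{3}
$$

Green's formula and (2) give

$$
b\ell^+-a\ell^-=\int_\Omega\omega,\qquad q\,b\,\ell^+=\int_\Omega\left(|\nabla\psi|^2+\psi\omega\right). \tag{4}
$$

### 2.3. The minimization problem

Given $A$, $Q$ and $Re$, let $E^*_{\rm free}$ be the infimum of $E$ over all unit speed pumps with area $A$ and flux $Q$. We place no bound on the height of the channel. We also consider three restricted infima:

- $E^*_{\rm flat}$, where $\Gamma^-$ is a horizontal line;
- $E^*_{\rm sym}$, where $\Omega$ is symmetric about a horizontal line;
- $E^*_{\rm graph}$, where both walls are graphs over $x$.

The free, flat and symmetric problems are the three computed in [3].

## 3. Limiting shapes and optimal power

**Definition 1.** A *bolus configuration* $\mathcal R$ consists of speeds $a,b>0$, a strip $S=\{0<y<h\}$, and finitely many open discs with centers $\mathbf c_j$ and radii $r_j\le 1/2$. The strip and the discs are pairwise disjoint, and their union $\Omega_{\mathcal R}$ has connected closure. There are $N^+\geq 0$ discs above $S$ and $N^-\geq 0$ below it.

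Put $q=h(a+b)/2$ and $\varphi_j=(r_j^2-|\mathbf x-\mathbf c_j|^2)/(2r_j)$. The velocity $\mathbf u_{\mathcal R}$ has stream function

$$
ay+\frac{b-a}{2h}y^2\ \text{ in }S,\qquad q-b\varphi_j\ \text{ in an upper disc},\qquad a\varphi_j\ \text{ in a lower disc}.
$$

This is Couette flow in the strip and a rigid rotation in each disc. The wall $\Gamma^\pm_{\mathcal R}$ is the union of one edge of $S$ with the circles on that side. We set

$$
\begin{gathered}
A(\mathcal R)=h+\pi\sum r_j^2,\qquad Q(\mathcal R)=A(\mathcal R)-q,\qquad \ell^\pm(\mathcal R)=1+2\pi\sum\nolimits_\pm r_j,\\
E(\mathcal R)=\int_{\Omega_{\mathcal R}}\omega^2=\frac{(b-a)^2}{h}+4\pi\left(N^-a^2+N^+b^2\right),
\end{gathered}\tag{5}
$$

where $\sum_\pm$ runs over the discs on the given side.

A sequence of pumps *converges to* $\mathcal R$ if:

- the speeds, areas, fluxes and wall lengths converge to those of $\mathcal R$;
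- $1_{\Omega_n}\to1_{\Omega_{\mathcal R}}$ in $L^1$, and $\Gamma_n^\pm\to\Gamma^\pm_{\mathcal R}$ in Hausdorff distance;
- $\mathbf u_n\to\mathbf u_{\mathcal R}$ in $H^1_{\rm loc}(\Omega_{\mathcal R})$.

**Theorem 1 (Rigidity).** *Consider pumps with $Re_n\to\infty$ and $\sup E_n<\infty$. Suppose that $a_n\to a>0$, $b_n\to b>0$, $A_n\to A$ and $Q_n\to Q\neq A$. Then, after vertical translations, a subsequence converges to a bolus configuration $\mathcal R$. Along this subsequence, $\liminf E_n\ge E(\mathcal R)$.*

**Theorem 2 (Realization).** *Fix a bolus configuration $\mathcal R$ and any $Re>0$. There are pumps at this Reynolds number, with $C^\infty$ walls, that converge to $\mathcal R$ and satisfy $E_n\to E(\mathcal R)$. Their speeds may be taken equal to those of $\mathcal R$. If $a=\ell^-(\mathcal R)$ and $b=\ell^+(\mathcal R)$, they may instead be taken tethered.*

**Theorem 3 (Optimal pumps).** *Let $0<Q<A$, with $Q$ not an integer multiple of $\pi/4$.*

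*(i) For every $Re>0$,*

$$
E^*_{\rm free}\le E^*_{\rm flat}\le4\pi\left\lceil\frac{4Q}\pi\right\rceil,\qquad E^*_{\rm sym}\le8\pi\left\lceil\frac{2Q}\pi\right\rceil .
$$

*(ii) As $Re\to\infty$, each of these three infima tends to the constant that bounds it in (i). In contrast, $E^*_{\rm graph}\to\infty$.*

*(iii) Take admissible pumps in the free, flat or symmetric class, with $Re_n\to\infty$ and $E_n$ tending to the limit in (ii). After vertical translations, a subsequence converges to a strip of width $A-Q$ with discs of total area $Q$. The number of discs is $\lceil4Q/\pi\rceil$ in the first two classes and $2\lceil2Q/\pi\rceil$ in the third.*

For $Q<\pi/4$, the optimal limit is therefore one disc of radius $\sqrt{Q/\pi}$ tangent to a straight channel. Symmetry exactly doubles the limiting cost.

**Theorem 4 (Tethered walls).** *Let $A>0$, $Q\notin\{0,A\}$ and $Re_n\to\infty$. Let $e(A,Q)\in[0,\infty]$ be the infimum of $E(\mathcal R)$ over bolus configurations with area $A$, flux $Q$, $a=\ell^-(\mathcal R)$ and $b=\ell^+(\mathcal R)$. Every sequence of tethered pumps with $(A_n,Q_n)\to(A,Q)$ satisfies $\liminf E_n\ge e(A,Q)$. If $e(A,Q)<\infty$, some such sequence has $E_n\to e(A,Q)$.*

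**Remark 1.** Rigid rotation dissipates no energy. In the pumps of Theorem 2, the cost of a disc is dissipated in the small neck through which it is attached. Identity (3) lets us count that cost in the disc instead, where it survives passage to the limit.

## 4. Compactness of the channel shapes

The momentum equation is not used in this section.

### 4.1. Preliminary estimates

Let $d$ denote the distance to the complement of $\Omega$. Ancona's inequality [15] states that $\int v^2/d^2\le16\int|\nabla v|^2$ for compactly supported $v$ in any simply connected proper subdomain of the plane. Apply it to the lift of $\Omega$, with a cutoff over a large number of periods. This gives

$$
\int_\Omega \frac{v^2}{d^2}\le16\int_\Omega|\nabla v|^2,\qquad v\in H^1_0(\Omega). \tag{6}
$$

Also $d\le\max(1,A)$, because a disc of radius $d>1$ contains a rectangle of width $1$ and height $d$.

**Lemma 1.** *Let $\psi\in H^2(\Omega)$ satisfy (2), with $A,a,b,E\le M$. There is $C=C(M)$ such that $\|\nabla\psi\|_{L^2}\le C$ and*

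$$
|\psi(\mathbf x)-\psi(\mathbf x_*)|\le C\,d(\mathbf x) \tag{7}
$$

*whenever $\mathbf x_*$ is a wall point nearest to $\mathbf x\in\Omega$.*

**Proof.** Apply (6) to $(|\nabla\psi|-M)_+$. This proves the $L^2$ bound. It also gives $\|\nabla\psi\|_{L^2(B)}\le Cd(\mathbf x)$ on the lifted disc $B=B(\mathbf x,d(\mathbf x)/2)$, which covers $\mathcal C$ a bounded number of times. By Sobolev's inequality,

$$
\operatorname{osc}_B\psi\le C\left(\|\nabla\psi\|_{L^2(B)}+d(\mathbf x)\|\nabla^2\psi\|_{L^2(B)}\right)\le Cd(\mathbf x).
$$

Summing this estimate over the points $\mathbf x_*+2^{-j}(\mathbf x-\mathbf x_*)$, $j\ge0$, proves (7). □

### 4.2. The limit domain

Until the end of Section 5 we assume the hypotheses of Theorem 1, and we pass to subsequences freely. Note that $q_n\to q=A-Q\ne0$.

Apply (7) at the midpoint of a shortest segment between the walls. It shows that

$$
\operatorname{dist}(\Gamma_n^+,\Gamma_n^-)\ge 4d_0
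$$

for a constant $d_0>0$. By Lemma 1 and (4), the lengths $\ell_n^\pm$ are bounded. Since the areas are bounded too, vertical translations place all the channels in a fixed bounded part of $\mathcal C$.

Let $W_n^+$ and $W_n^-$ be the closed regions above and below $\Omega_n$. We may assume that, in Hausdorff distance,

$$
W_n^\pm\to W^\pm,\qquad \Gamma_n^\pm\to K^\pm .
$$

These limits are connected, and $\partial W^\pm\subset K^\pm\subset W^\pm$. Put $\Omega_\infty=\mathcal C\setminus(W^+\cup W^-)$, and from now on let $d$ be the distance to $W^+\cup W^-$. The sets $K^\pm$ are Lipschitz curves and so have zero area. Hence $1_{\Omega_n}\to1_{\Omega_\infty}$ in $L^1$.

Adding the two ends to $\mathcal C$ makes it a sphere, in which $W^\pm$ become two disjoint continua. Consequently exactly one component of $\Omega_\infty$ is doubly connected and separates $W^+$ from $W^-$. We call it the *core*. Every other component is simply connected and borders only one of $W^\pm$.

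Extend $\psi_n$ to a function $\Psi_n$ equal to $0$ on $W_n^-$ and to $q_n$ on $W_n^+$. These functions are bounded in $H^1_{\rm loc}(\mathcal C)$ and in $H^2_{\rm loc}(\Omega_\infty)$. Together with (7), this gives $\Psi_n\to\Psi$ uniformly. In $\Omega_\infty$ we write $\psi=\Psi$ and $\omega=\Delta\psi$.

Let $m^\pm$ be weak limits of the arc length measures on $\Gamma_n^\pm$. The jumps of $\nabla\Psi_n$ are given by (2), so

$$
\Delta\Psi=\omega1_{\Omega_\infty}+a\,m^--b\,m^+ \tag{8}
$$

in distributions. A wall that passes near the center of a small disc must also leave that disc. Therefore

$$
m^\pm\big(\overline B(\mathbf x,r)\big)\ge r\qquad\text{for }\mathbf x\in K^\pm,\ r<1/4. \tag{9}
$$

### 4.3. Behavior near the walls

On $\{d<d_0\}$ define

$$
\varphi=\Psi/a\ \text{ near }W^-,\qquad \varphi=(q-\Psi)/b\ \text{ near }W^+.
$$

Define $\varphi_n$ on the same set using $\Psi_n,a_n,b_n,q_n$. By (7), $|\varphi|\le Cd$.

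Since the walls are uniformly separated, there are uniformly Lipschitz functions $s_n$ equal to $a_n$ within $3d_0/2$ of $W_n^-$ and to $b_n$ within $3d_0/2$ of $W_n^+$. Apply (6) to $|\nabla\psi_n|-s_n$ and use lower semicontinuity. This gives

$$
\int_{\{0<d<d_0\}}\left(|\nabla^2\varphi|^2+\frac{(|\nabla\varphi|-1)^2}{d^2}\right)<\infty. \tag{10}
$$

Estimate (10) records the speed of the walls. The next lemma recovers their direction of motion.

**Lemma 2.** *We have $\varphi/d\to1$ uniformly as $d\to0$ in $\Omega_\infty$.*

**Proof.** Take $\mathbf x_k\in\Omega_\infty$ with $t_k=d(\mathbf x_k)\to0$, and put

$$
\hat\varphi_k(z)=\varphi(\mathbf x_k+t_kz)/t_k,\qquad \hat d_k(z)=d(\mathbf x_k+t_kz)/t_k.
$$

The integral in (10) is scale invariant, so its rescaled version tends to zero on every fixed ball. Also $\nabla\hat\varphi_k=0$ almost everywhere on $\{\hat d_k=0\}$. Along a subsequence, $\hat d_k\to\hat d$ locally uniformly and $\hat\varphi_k\rightharpoonup\hat\varphi$ in $H^1_{\rm loc}(\mathbb R^2)$, with

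$$
|\nabla\hat\varphi|\le1,\qquad |\hat\varphi|\le C\hat d .
$$

The $L^2$ term in (8) disappears under this scaling. Thus $\hat\varphi$ is subharmonic, and (9) shows that $\Delta\hat\varphi$ has mass at least $1$ in $\overline B(0,2)$.

Let $G$ be the component of $\{\hat d>0\}$ containing $B(0,1)$. By (10), $\hat\varphi_k$ converges in $H^2_{\rm loc}(G)$ to an affine function $l$ with $|\nabla l|=1$. This function vanishes on $\partial G$, which meets the unit circle. Hence $l(0)\le1$.

Suppose $l(0)<1$. The half-plane $\{l<0\}$ then meets $G$ but not $\partial G$, so it is contained in $G$. The Lipschitz bound gives $\hat\varphi\le l$ everywhere, with equality on that half-plane. The strong maximum principle forces $\hat\varphi\equiv l$, which contradicts $\Delta\hat\varphi\ne0$. Therefore $\varphi(\mathbf x_k)/t_k\to l(0)=1$. □

## 5. Identifying the limit flow

### 5.1. Constant vorticity

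We first obtain strong compactness by using cutoffs that are constant on streamlines, a standard device in problems with large drift (see [16]). The second step is the Prandtl–Batchelor argument [5], with critical levels treated as in [8].

**Lemma 3.** *The sequence $\psi_n$ is bounded in $H^3_{\rm loc}(\Omega_\infty)$, and $\omega$ is constant on each component of $\Omega_\infty$.*

**Proof.** *Step 1.* By Lemma 2, there is $d_1<d_0$ such that $d/2\le\varphi\le2d$ on $\{d\le d_1\}$. Fix $0<\delta<d_1/6$. Take a smooth function $0\le\chi\le1$ that vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Set

$$
\eta_n=\chi(\varphi_n/\delta)\ \text{ on }\{d\le d_1\},\qquad \eta_n=1\ \text{ elsewhere}.
$$

For large $n$, uniform convergence gives $\eta_n=0$ on $\{d\le\delta/4\}$ and $\eta_n=1$ on $\{d\ge5\delta\}$. Thus $\eta_n\in C_c^\infty(\Omega_n)$ and $\mathbf u_n\cdot\nabla\eta_n=0$. Since $\mathbf u_n$ is bounded in $H^1_{\rm loc}(\Omega_\infty)$, we also have $\|\nabla\eta_n\|_{L^8}\le C_\delta$.

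Multiply the vorticity equation $\mathbf u_n\cdot\nabla\omega_n=Re_n^{-1}\Delta\omega_n$ by $\eta_n^4\omega_n$ and integrate. The convective term vanishes, so the Reynolds number drops out:

$$
\|\nabla(\eta_n^2\omega_n)\|_{L^2}^2=4\int\eta_n^2\omega_n^2|\nabla\eta_n|^2\le4\|\eta_n^2\omega_n\|_{L^4}\|\omega_n\|_{L^2}\|\nabla\eta_n\|_{L^8}^2 .
$$

Sobolev's inequality now bounds $\eta_n^2\omega_n$ in $H^1$. Interior elliptic regularity gives the $H^3_{\rm loc}$ bound on $\psi_n$. In particular, $\psi_n\to\psi$ in $C^1_{\rm loc}\cap H^2_{\rm loc}$ and $\omega_n\rightharpoonup\omega$ in $H^1_{\rm loc}$. Letting $Re_n\to\infty$ gives $\nabla^\perp\psi\cdot\nabla\omega=0$.

*Step 2.* Let $t\notin\{0,q\}$ be a regular value of $\psi$. For a small open interval $I$ about $t$, the set $\Psi^{-1}(\overline I)$ is a compact subset of $\Omega_\infty$ without critical points. Each component $V$ of $\Psi^{-1}(I)$ is foliated by closed level curves, one for each level. On $V$ we therefore have $\omega=F(\psi)$ with $F\in H^1_{\rm loc}(I)$.

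For $g\in C_c^\infty(I)$ and large $n$, the field $g(\psi_n)\mathbf u_n1_V$ is smooth, divergence free and compactly supported in $V$. Test (1) with it. The convective and pressure terms vanish, the latter because $p$ is periodic. Since $\Delta\mathbf u_n=\nabla^\perp\omega_n$, we obtain $\int_Vg(\psi_n)\nabla\omega_n\cdot\nabla\psi_n=0$. Passing to the limit and using the coarea formula gives

$$
\int_I g(s)F'(s)\left(\int_{V\cap\{\psi=s\}}|\nabla\psi|\right)ds=0.
$$

Hence $F'=0$, and $\nabla\omega=0$ in $V$.

The critical values of a planar $W^{2,p}_{\rm loc}$ function with $p>2$ form a null set [17]. So the levels not covered above form a null set. By the coarea formula, $\nabla\psi=0$ almost everywhere on its preimage. The gradient of a Sobolev function vanishes almost everywhere on the zero set of that function. Applying this twice gives $\nabla^3\psi=0$ almost everywhere on the same preimage. Thus $\nabla\omega=0$ almost everywhere in $\Omega_\infty$. □

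### 5.2. Regularity of the walls

Let $G$ be a component of $\Omega_\infty$, and identify $\mathcal C$ with $\mathbb C/\mathbb Z$. Choose a conformal map $f:\Sigma\to G$, where $\Sigma$ is a round annulus if $G$ is the core and the unit disc otherwise.

**Lemma 4.** *The functions $f$ and $\psi\circ f$ are smooth on $\overline\Sigma$, and $f'\ne0$ there. Moreover $|\nabla\varphi|\to1$ at $\partial G$.*

**Proof.** By Lemma 3, $\nabla\varphi$ is harmonic. Its oscillation on $B(\mathbf x,d(\mathbf x)/2)$ is at most $C\|\nabla^2\varphi\|_{L^2(B(\mathbf x,d(\mathbf x)))}$. By (10), this tends to zero with $d(\mathbf x)$, as does the mean of $(|\nabla\varphi|-1)^2$ on the smaller disc. Hence $|\nabla\varphi|\to1$.

Put $\Phi=\varphi\circ f$ on a thin collar of a boundary circle of $\Sigma$. It is positive there and tends to zero on the circle. We have

$$
\Delta\Phi=(\Delta\varphi)|f'|^2,\qquad |\nabla\Phi|=(|\nabla\varphi|\circ f)\,|f'|, \tag{11}
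$$

where $\Delta\varphi$ is constant. Thus $|\Delta\Phi|\le K|\nabla\Phi|^2$ for some $K>0$. It follows that $e^{K\Phi}-1$ is subharmonic and $1-e^{-K\Phi}$ is superharmonic. Comparison with radial harmonic functions shows that $\Phi$ is comparable to $\operatorname{dist}(\cdot,\partial\Sigma)$.

By Lemma 2, the same is true of $d\circ f$. Koebe's quarter theorem, applied to $f$ and $f^{-1}$, then bounds $|f'|$ above and below by positive constants.

Now $\Delta\Phi$ is bounded, so $\Phi$ is $C^{1,\alpha}$ up to the circle. By (11), the harmonic function $\log|f'|$ extends continuously, with $C^\alpha$ boundary values $\log|\nabla\Phi|$. This function and its local conjugate are therefore $C^\alpha$ up to the circle. Then (11) gives $\Phi\in C^{2,\alpha}$, and iteration proves smoothness. □

The boundary of $G$ could still touch itself. Near any boundary point, $G$ consists of one or two disjoint smooth domains, which we call *sheets*. If there are two, their inner normals at that point are opposite. On the boundary of a sheet, with inner unit normal $\mathbf n$ and unit tangent $\mathbf t$,

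$$
\varphi=0,\qquad\nabla\varphi=\mathbf n,\qquad \mathbf t\cdot(\nabla^2\varphi)\mathbf n=0. \tag{12}
$$

The last identity follows by differentiating $|\nabla\varphi|^2=1$ along the boundary.

### 5.3. Shape of the boluses

**Lemma 5.** *Each simply connected component $G$ is a disc of radius at most $1/2$, carrying the flow described after Definition 1.*

**Proof.** We use Hopf's argument from the theory of constant mean curvature surfaces. With $z=x+iy$, the function $\psi_{zz}$ is holomorphic. Regard $\mathbf t$ as a complex number. By (12), $\psi_{zz}\mathbf t^2$ is real on the boundary. Therefore

$$
\zeta^2f'(\zeta)^2\psi_{zz}(f(\zeta))
$$

is holomorphic in the unit disc, real on its boundary, and zero at the origin. It vanishes identically, so $\nabla^2\psi=(\omega/2)I$.

The lift of $G$ to the plane is bounded, by Lemma 4. On its boundary $\psi$ is constant and $\nabla\psi\neq0$. Hence $\omega\ne0$ and the lift is a disc. Conditions (12) determine $\psi$. The radius is at most $1/2$ because the disc embeds in $\mathcal C$. □

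### 5.4. Shape of the core

We use moving planes, following [6,11]. The argument must allow both for eddies and for walls that touch themselves.

**Lemma 6.** *The core $G$ is a horizontal strip, and the flow in it is Couette flow.*

**Proof.** Let $\widehat W^\pm\supset W^\pm$ be the two components of $\mathcal C\setminus G$. In this proof only, reset $\Psi$ to $q$ on $\widehat W^+$ and to $0$ on $\widehat W^-$, and set $\varphi=0$ on both.

Replacing $\Psi(x,y)$ by $q-\Psi(x,-y)$ if necessary, we may assume $\omega\ge0$. Lemma 2 gives $\Psi>0$ in $G$ near $\widehat W^-$. By the maximum principle,

$$
q>0,\qquad\Psi<q\ \text{ in }G,\qquad \Psi>0\ \text{ in }G\text{ near }\partial G. \tag{13}
$$

Call $(P,P')$ an *inversion* if $P'$ lies directly above $P$ and $\Psi(P')<\Psi(P)$. Steps 1–3 show that there are no inversions.

*Step 1: the critical height.* Suppose inversions exist. Their upper points lie outside $\widehat W^+$, so the supremum $\lambda$ of their midpoint heights is finite. Since inversion is an open condition, no inversion has midpoint height $\lambda$ or more.

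Let $z^*$ denote the reflection of $z$ in the line $y=\lambda$, and let $\Pi=\{y>\lambda\}$. For $z\in\Pi$ we have $\Psi\le\Psi(z)$ on the whole segment $[z^*,z]$. In particular,

$$
w(z):=\Psi(z)-\Psi(z^*)\ge0\quad\text{in }\Pi.
$$

If $\Psi(z)\le0$, then (13) shows that this segment lies entirely in $G$ or entirely in $\widehat W^-$. Values in $(0,q)$ are taken only in $G$, and the value $q$ only in $\widehat W^+$. Consequently,

$$
w(z)=0\ \Longrightarrow\ z\text{ and }z^*\text{ lie in the same one of }G,\ \widehat W^+,\ \widehat W^-. \tag{14}
$$

*Step 2: $w(z)>0$ if $z\in\Pi$ and either $z$ or $z^*$ lies in $G$.* Otherwise both points lie in $G$ by (14), and $w$ is harmonic near $z$. By (14) and the strong maximum principle, $w$ vanishes on the whole component $V$ of $G\cap\Pi$ containing $z$.

Applying (14) on $\overline V\cap\Pi$ shows that $V^*$ is a component of $G\cap\Pi^*$. Thus $V\cup V^*\cup(\partial V\cap G)$ is open and closed in $G$, and so equals $G$. The reflection then preserves $G$ and $\psi$ while exchanging $\widehat W^+$ and $\widehat W^-$. This gives $q=0$, a contradiction.

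*Step 3: the limiting inversion.* Choose inversions $(P_k,P_k')$ converging to a pair $(P,P')$ with midpoint height $\lambda$. Then $P'\in\overline\Pi$ and $w(P')=0$. By (14), $P$ and $P'$ lie in the same one of the three sets.

If they lie in $G$, Step 2 forces $P=P'$. Hopf's boundary lemma for $w$ gives $\psi_y(P)>0$, which rules out nearby inversions.

The other two cases can be treated together.

- If $P,P'\in\widehat W^+$, set $z_0=P'$, $z_k=P_k'$ and $\Pi_0=\Pi$.
- If $P,P'\in\widehat W^-$, set $z_0=P$, $z_k=P_k$ and $\Pi_0=\Pi^*$.

Let $\tilde z_k$ be the other point of the $k$th inversion, and let $\mathbf e$ be the vertical unit vector pointing into $\Pi_0$. For large $k$ we have $\varphi(z_k)>\varphi(\tilde z_k)\ge0$. Hence $z_k\in G$ and $z_0\in\partial G$. We may assume that all $z_k$ lie in one sheet. Let $\mathbf n$ be its inner normal at $z_0$, and let $B$ be a small disc in the sheet, tangent to its boundary at $z_0$.

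Near $z_0$ put $v(z)=\varphi(z^*)-\varphi(z)$. Then $v(z_0)=0$ and $v\ge0$ in $\Pi_0$. On $B\cap\Pi_0$ we have $\varphi(z^*)\geq\varphi(z)>0$, so $v$ is harmonic there. It is positive there by Step 2. Since $z_0^*\notin G$, Lemma 2 and (12) give

$$
v(z_0+t\mathbf n)\le o(t)\qquad\text{as }t\downarrow0.
$$

This contradicts Hopf's lemma if $B$ can be chosen inside $\Pi_0$. So $z_0$ lies on the line $y=\lambda$, and $\mathbf n\ne\mathbf e$. In particular $P=P'$.

Extend $\varphi$ smoothly from the chosen sheet to a function $\tilde\varphi$ near $z_0$. It is non-positive outside the sheet, so $\tilde\varphi\le\varphi$ and $\tilde\varphi(z_k)>\tilde\varphi(\tilde z_k)$. Since $z_k-\tilde z_k$ is a positive multiple of $\mathbf e$, we get $\mathbf n\cdot\mathbf e\ge0$.

If $0<\mathbf n\cdot\mathbf e<1$, the reflected vector $\mathbf n^*$ satisfies $|\mathbf n\cdot\mathbf n^*|<1$. Every sheet at $z_0$ has normal $\pm\mathbf n$, so

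$$
v(z_0+t\mathbf n)\le t\left(|\mathbf n\cdot\mathbf n^*|-1\right)+o(t)<0 .
$$

This is impossible, so $\mathbf n$ is horizontal.

Now $B$ is symmetric about the line, and $v=\tilde\varphi(z^*)-\tilde\varphi(z)$ on the half-disc $B\cap\Pi_0$. This expression is odd in $y-\lambda$. By (12), its derivatives $v_y$ and $v_{xy}$ vanish at $z_0$. Hence all its derivatives of order at most two vanish there. Serrin's corner lemma [6, Lemma 1] says that this cannot happen at a corner of a half-disc for a positive harmonic function that is $C^2$ on the closure. There are therefore no inversions.

*Step 4: straightness.* The harmonic function $\psi_y$ is non-negative. It is not identically zero, since $q>0$, so it is positive. The angle $\theta=\arg\nabla\psi$ is therefore single valued, and it is smooth up to the boundary of each sheet. As in [18], the field

$$
|\nabla\psi|^2\nabla\theta=\psi_x\nabla\psi_y-\psi_y\nabla\psi_x
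$$

is divergence free. Its normal component vanishes by (12). Multiplying its divergence by $\theta$ and integrating gives $\int_G|\nabla\psi|^2|\nabla\theta|^2=0$.

Thus $\nabla\psi$ has constant direction. The two boundary curves are straight and closed, hence horizontal. Finally, $\psi$ is a quadratic function of $y$ with slopes $a$ and $b$ at the two edges. □

### 5.5. Proof of Theorem 1

Translate the core to $S=\{0<y<h\}$. By Lemma 5, the other components of $\Omega_\infty$ are discs. Each contributes $4\pi a^2$ or $4\pi b^2$ to $\int\omega^2$. By (3) and lower semicontinuity,

$$
\int_{\Omega_\infty}\omega^2\le\liminf E_n .
$$

So there are finitely many discs, and the left side is the quantity $E(\mathcal R)$ in (5).

The function $\Psi$ is now explicit. Comparing its Laplacian with (8) shows that $m^\pm$ is arc length on the corresponding edge of $S$ and the circles on that side. Hence the wall lengths converge to the values in (5).

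By (9), the support of $m^\pm$ is exactly $K^\pm$. This identifies the Hausdorff limits of the walls. Since $K^\pm$ are connected, so is $\overline{\Omega}_\infty$, and the limit is a bolus configuration. Convergence of the velocities follows from Lemma 3. □

## 6. Construction of pumps

We now prove Theorem 2. Fix $\mathcal R$ and $Re$; constants in this section may depend on both.

### 6.1. Opening the necks

We recall the hairpin of [13]. The map $Z=\zeta+\sinh\zeta$ takes the strip $|\operatorname{Im}\zeta|<\pi/2$ conformally onto

$$
\{\,|\operatorname{Im}Z|<\pi/2+\cosh(\operatorname{Re}Z)\,\}.
$$

The function $\varphi_H(Z)=\operatorname{Re}\cosh\zeta$ is positive and harmonic there. On the boundary, $\varphi_H=0$ and $|\nabla\varphi_H|=|\tanh(\zeta/2)|=1$.

For large $Z$, the inverse map on the right half continues analytically to $|\arg Z|<3\pi/4$. This follows by iterating $\zeta=\log(2Z-2\zeta+e^{-\zeta})$, which also gives

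$$
\cosh\zeta=Z-\log 2Z+O\big(|Z|^{-1}\log|Z|\big). \tag{15}
$$

The left half is the mirror image.

Let $\varepsilon$ be small and put $\delta=\varepsilon^2\log(2/\varepsilon)$. Move the boundary of the strip and of every disc inward by $\delta$, so that their closures become disjoint. Choose a spanning tree of the original tangency graph, and one contact point for each of its edges. We open a neck at each chosen point.

Use coordinates $z=X+iY$ centered at the contact, with the $X$-axis along the common normal. We describe the side $X>0$; the other side is treated in the same way. Let $\varphi_0$ be the function $\varphi_j$ of the shrunken disc, or the signed distance to the edge of the shrunken strip, positive inside. Write $O_*(\varepsilon^2)$ for a function whose derivatives of each order $k\ge0$ are $O(\varepsilon^{2-k})$.

On the sector $\varepsilon/2<|z|<3\varepsilon$, $|\arg z|<2\pi/3$, direct expansion and (15) give

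$$
\varphi_0=X-\delta+O_*(\varepsilon^2),\qquad \varepsilon^2\varphi_H(z/\varepsilon^2)=X-\delta+O_*(\varepsilon^2).
$$

With $\chi$ as in Lemma 3 and $\chi_\varepsilon=\chi(|z|/\varepsilon)$, set

$$
\tilde\phi=\chi_\varepsilon\varphi_0+(1-\chi_\varepsilon)\,\varepsilon^2\varphi_H(z/\varepsilon^2).
$$

Its zero set in the sector consists of two smooth arcs $X=\delta+O(\varepsilon^2)$, transverse to the circles about the origin. They lie in $X>0$ because $\delta/\varepsilon^2\to\infty$.

Define the fluid region to be the scaled hairpin for $|z|\le\varepsilon$, the set $\{\tilde\phi>0\}$ in the sector, and the shrunken pieces for $|z|\geq2\varepsilon$. These descriptions agree where they overlap. Since the discs are attached along a tree, the result is a smooth channel $\Omega_\varepsilon$. Its walls, wall lengths and indicator function converge to those of $\mathcal R$.

We next normalize the gradient on the two arcs. For $z$ in the sector, let $\hat z$ be the point of the nearer arc with $|\hat z|=|z|$. Choose a smooth angular cutoff $\beta$ that equals $1$ near $\pm\pi/2$ and $0$ near $0$. Put

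$$
\phi=\frac{\tilde\phi}{1+\beta(\arg z)\left(|\nabla\tilde\phi(\hat z)|-1\right)} .
$$

The denominator equals $1$ unless $\varepsilon<|z|<2\varepsilon$. Its difference from $1$ has $k$th derivatives $O(\varepsilon^{1-k})$. Thus we still have $\phi=X-\delta+O_*(\varepsilon^2)$, and now $|\nabla\phi|=1$ on the wall. Continue $\phi$ by the scaled hairpin function inside and by $\varphi_0$ outside.

The channel does not depend on the wall speeds. We may therefore choose any speeds $a'\to a$ and $b'\to b$. In the tethered case we take the wall lengths of $\Omega_\varepsilon$. Put

$$
h'=h-2\delta,\qquad q'=h'(a'+b')/2,\qquad \gamma=(b'-a')/h'.
$$

Away from the necks, let $\psi_\varepsilon$ be the Couette stream function in the shrunken strip. In the upper and lower necks and discs, respectively, set

$$
\psi_\varepsilon=q'-b'\phi+\tfrac12\gamma\hat\chi\phi^2,\qquad \psi_\varepsilon=a'\phi+\tfrac12\gamma\hat\chi\phi^2 .
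$$

Here $\hat\chi=\chi_\varepsilon$ on the strip side of a neck, and $\hat\chi=0$ otherwise. These formulas join smoothly and satisfy (2) exactly.

Both $\psi_\varepsilon$ and $\omega_\varepsilon=\Delta\psi_\varepsilon$ are uniformly bounded. The vorticity is locally constant outside the regions $\varepsilon\le|z|\le2\varepsilon$, and in those regions $|\nabla\omega_\varepsilon|\le C/\varepsilon$. Hence

$$
\int_{\Omega_\varepsilon}\omega_\varepsilon^2\to E(\mathcal R),\qquad \|\nabla\omega_\varepsilon\|_{L^{4/3}}\le C\varepsilon^{1/2}. \tag{16}
$$

### 6.2. Solving the Navier–Stokes equations

Put $\mathbf U=\nabla^\perp\psi_\varepsilon$. Let $\mathbb V_\varepsilon$ be the space of divergence free fields in $H_0^1(\Omega_\varepsilon)$, with norm $\|\nabla\mathbf w\|_{L^2}$. It includes fields with non-zero flux, so weak solutions tested against $\mathbb V_\varepsilon$ have periodic pressure. Extension by zero gives $\|\mathbf w\|_{L^4}\le C\|\nabla\mathbf w\|_{L^2}$, uniformly in $\varepsilon$.

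The residual of $\mathbf U$ is

$$
(\mathbf U\cdot\nabla)\mathbf U-Re^{-1}\Delta\mathbf U=\nabla\left(\tfrac12|\mathbf U|^2-\omega_\varepsilon\psi_\varepsilon\right)+\psi_\varepsilon\nabla\omega_\varepsilon-Re^{-1}\nabla^\perp\omega_\varepsilon .
$$

By (16), it defines a functional $\mathbf r_\varepsilon\in\mathbb V_\varepsilon'$ of norm $O(\varepsilon^{1/2})$. Define $\mathcal L_\varepsilon:\mathbb V_\varepsilon\to\mathbb V_\varepsilon'$ by

$$
\mathcal L_\varepsilon\mathbf w=-Re^{-1}\Delta\mathbf w+(\mathbf U\cdot\nabla)\mathbf w+(\mathbf w\cdot\nabla)\mathbf U .
$$

**Lemma 7.** *For small $\varepsilon$, the operator $\mathcal L_\varepsilon$ has a uniformly bounded inverse.*

**Proof.** It is a compact perturbation of an isomorphism, so a uniform lower bound suffices. Suppose that $\|\nabla\mathbf w_\varepsilon\|_{L^2}=1$ and $\mathcal L_\varepsilon\mathbf w_\varepsilon\to0$ along a sequence $\varepsilon\to0$. After extension by zero, we may assume $\mathbf w_\varepsilon\to\mathbf w$ weakly in $H^1$ and strongly in $L^4$.

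By (3) and (16), $D(\mathbf U)1_{\Omega_\varepsilon}$ is bounded in $L^2$. It converges almost everywhere, hence weakly, to $D(\mathbf u_{\mathcal R})1_S$, because a rigid rotation has no strain. Testing with $\mathbf w_\varepsilon$ therefore gives

$$
Re^{-1}=-\frac12\int_S\mathbf w\cdot D(\mathbf u_{\mathcal R})\mathbf w . \tag{17}
$$

The field $\mathbf w$ vanishes outside $\Omega_{\mathcal R}$, so it has zero trace on $\partial S$. In $S$ it solves the equations linearized about $\mathbf u_{\mathcal R}=(-s(y),0)$, where $s$ is affine and positive. It is smooth on $\overline S$ by Stokes regularity. Test these equations with $\partial_x\mathbf w$. The viscous term vanishes by periodicity, leaving

$$
\int_Ss\,|\partial_x\mathbf w|^2=-s'\int_Sw_2\,\partial_xw_1=s'\int_Sw_2\,\partial_yw_2=0 .
$$

Thus $\partial_x\mathbf w=0$ in $S$, and incompressibility gives $w_2=0$. The integrand in (17) is $-2s'w_1w_2=0$, which is a contradiction. □

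**Proof of Theorem 2.** The field $\mathbf u=\mathbf U+\mathbf w$ solves (1) exactly when

$$
\mathbf w=-\mathcal L_\varepsilon^{-1}\big(\mathbf r_\varepsilon+(\mathbf w\cdot\nabla)\mathbf w\big). \tag{18}
$$

By Lemma 7 and the uniform $L^4$ bound, the right side is a contraction on a small ball whose radius is independent of $\varepsilon$. Its fixed point satisfies $\|\nabla\mathbf w\|_{L^2}\le C\varepsilon^{1/2}$. The velocity and flux therefore converge to those of $\mathcal R$. By (3) and (16), the power converges to $E(\mathcal R)$. □

## 7. Computing the optimal power

### 7.1. Unit speed walls

**Proof of Theorem 3.** When $a=b=1$, formulas (5) reduce to

$$
Q=\pi\sum r_j^2,\qquad h=A-Q,\qquad E=4\pi(N^++N^-). \tag{19}
$$

For (i), let $N=\lceil4Q/\pi\rceil$ and stack $N$ discs of radius $r$ vertically on a strip of width $h$. The map

$$
(h,r)\mapsto(h+N\pi r^2,\ N\pi r^2)
$$

is a local diffeomorphism. It takes the value $(A,Q)$ at a point with $h>0$ and $0<r<1/2$.

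Apply Section 6 with $(h,r)$ in a small closed neighborhood of that point. All estimates are uniform in these parameters, since the proof of Lemma 7 also applies along convergent sequences of parameters.

For fixed $\varepsilon$, the channel and $\mathbf U$ depend smoothly on $(h,r)$. Pulling (18) back to a fixed domain by the Piola transformation shows that its small solution depends continuously on $(h,r)$. The area and flux of the exact pump thus form a continuous map, which converges uniformly to the map above.

By Brouwer degree, this map takes the value $(A,Q)$ for all small $\varepsilon$. The resulting pumps have a flat lower wall, and their power tends to $4\pi N$. For the symmetric bound, use two mirror image stacks of $\lceil2Q/\pi\rceil$ discs.

For (ii) and (iii), take admissible pumps with $Re_n\to\infty$ and bounded $E_n$, and apply Theorem 1. Each disc in the limit has area at most $\pi/4$. By (19), there are at least $\lceil4Q/\pi\rceil$ discs. A limit of symmetric channels is symmetric, and so has at least $\lceil2Q/\pi\rceil$ discs on each side. These lower bounds match (i). Equality fixes the number of discs, which proves (iii).

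Finally, suppose the walls are graphs. Every vertical section of $\Omega_n$ is then an interval, and this property passes to $\Omega_\infty$. So the limit has no discs, and (19) gives $Q=0$. This contradiction proves $E^*_{\rm graph}\to\infty$. □

### 7.2. Tethered walls

**Proof of Theorem 4.** For the lower bound we may assume that $E_n$ is bounded. The speeds are at least $1$, and we claim that they are bounded above.

Suppose instead that $M_n=\max(a_n,b_n)\to\infty$. The first identity in (4) bounds $b_n^2-a_n^2$, so $a_n/M_n$ and $b_n/M_n$ tend to $1$. Put $\hat\psi_n=\psi_n/M_n$. Then $\|\nabla^2\hat\psi_n\|_{L^2}\to0$, and $\hat\psi_n$ is uniformly bounded by Lemma 1.

Apply (6) to the distance from $|\nabla\hat\psi_n|$ to the set $\{a_n/M_n,\ b_n/M_n\}$. This gives $\big\||\nabla\hat\psi_n|-1\big\|_{L^2}\to0$. The second identity in (4) now reads

$$
q_n\frac{b_n^2}{M_n^2}=\int_{\Omega_n}\left(|\nabla\hat\psi_n|^2+\hat\psi_n\Delta\hat\psi_n\right)\to A .
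$$

Hence $Q=0$, contrary to hypothesis.

Theorem 1 therefore applies. Since the wall lengths converge, the limit configuration is admissible in the definition of $e(A,Q)$. This proves the lower bound. For the upper bound, choose admissible configurations with $E(\mathcal R_n)\to e(A,Q)$ and apply Theorem 2 to $\mathcal R_n$ at Reynolds number $Re_n$. □

### 7.3. Comparison with numerical results

Walker and Shelley report $J_{\rm scaled}=E/50$ for $A=0.4$. Table 1 converts their optimized values to $E$. They are local minima at moderate Reynolds number, so the comparison with our limits is only indicative.

**Table 1.** Values of $E$ from Figs. 4 and 10 of [3], and the limits in Theorem 3.

| $Q$ (approx.) | Free, $Re=200$ | Free, $Re=500$ | Symmetric, $Re=200$ | Symmetric, $Re=500$ |
|---|---|---|---|---|
| 0.019 | 1.57 | 2.27 | 1.59 | 2.62 |
| 0.082 | 6.04 | 8.45 | 6.46 | 9.59 |
| 0.152 | 9.59 | 13.13 | 10.95 | 16.17 |
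| 0.23 | 11.15 | 11.78 | 14.58 | 21.70 |
| 0.31 | 12.03 | 12.01 | 18.22 | 23.09 |
| Limit as $Re\to\infty$ | $4\pi\approx12.57$ | $4\pi$ | $8\pi\approx25.13$ | $8\pi$ |

The bag shapes computed at the two largest fluxes already have power close to $4\pi$. At the largest flux and $Re=500$, the reported extra cost is $92.3\%$ for symmetry and $4.14\%$ for a flat lower wall. Theorem 3 gives limiting values of $100\%$ and $0\%$.

The value $13.13$ exceeds the bound $4\pi$, which holds at every Reynolds number. If that value is accurate, the corresponding shape is not a global minimizer.

## 8. Conclusion

For steady free pumping in two dimensions, power of order $1/Re$ is a strong geometric constraint. Under the hypotheses of Theorem 1, it forces a straight channel with circular boluses. For the unit speed problem, this explains the overhangs and the loss of symmetry seen in [3], and it gives the limiting optimal power.

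Theorem 1 is proved by compactness and gives no rate. In particular, it does not locate the Reynolds number at which a bolus becomes cheaper than a gentle wave when the flux is small. We have not addressed whether the infimum is attained at finite $Re$, or whether the constructed flows are stable. A pressure rise of order $1/Re$ would change Step 2 of Lemma 3 and allow non-constant vorticity in the core. The optimal shapes under such a load remain to be found.

## Appendix A. Some identities

A divergence free planar field satisfies, pointwise,

$$
|\nabla\mathbf u|^2=\omega^2-2\det\nabla\mathbf u,\qquad \tfrac12|D(\mathbf u)|^2=\omega^2-4\det\nabla\mathbf u .
$$

The integral of the determinant depends only on the trace of $\mathbf u\in H^1(\Omega)$. For the $C^1$ boundary data in (1),

$$
\int_\Omega\det\nabla\mathbf u=\frac12\int_{\partial\Omega}(u_1\partial_\tau u_2-u_2\partial_\tau u_1)=\frac{a^2}2\int_{\Gamma^-}\kappa+\frac{b^2}2\int_{\Gamma^+}\kappa ,
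$$

where $\kappa$ is the signed curvature. Each curvature integral is zero, by the Gauss–Bonnet theorem applied to the region between that wall and a distant horizontal circle. This proves (3) for every divergence free $H^1$ field with these boundary values.

## References

[1] A.H. Shapiro, M.Y. Jaffrin, S.L. Weinberg, Peristaltic pumping with long wavelengths at low Reynolds number, Journal of Fluid Mechanics 37 (1969) 799–825.

[2] C. Pozrikidis, A study of peristaltic flow, Journal of Fluid Mechanics 180 (1987) 515–527.

[3] S.W. Walker, M.J. Shelley, Shape optimization of peristaltic pumping, Journal of Computational Physics 229 (2010) 1260–1291.

[4] M. Bonnet, R. Liu, S. Veerapaneni, Shape optimization of Stokesian peristaltic pumps using boundary integral methods, arXiv:1903.03634.

[5] G.K. Batchelor, On steady laminar flow with closed streamlines at large Reynolds number, Journal of Fluid Mechanics 1 (1956) 177–190.

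[6] J. Serrin, A symmetry problem in potential theory, Archive for Rational Mechanics and Analysis 43 (1971) 304–318.

[7] T.D. Drivas, S. Iyer, T.T. Nguyen, The Feynman–Lagerstrom criterion for boundary layers, arXiv:2308.15447.

[8] C. Gui, C. Xie, H. Xu, A selection principle for 2D steady Euler flows via the vanishing viscosity limit, arXiv:2601.08647.

[9] M.M. Fall, I.A. Minlend, T. Weth, Unbounded periodic solutions to Serrin's overdetermined boundary value problem, Archive for Rational Mechanics and Analysis 223 (2017) 737–759.

[10] L. Hauswirth, P. Mira, All Serrin bands are unduloidal, arXiv:2610.20581.

[11] B. Sirakov, Symmetry for exterior elliptic problems and two conjectures in potential theory, Annales de l'Institut Henri Poincaré C 18 (2001) 135–156.

[12] T.D. Drivas, M. Nualart, A geometric characterization of steady laminar flow, arXiv:2410.18946.

[13] L. Hauswirth, F. Hélein, F. Pacard, On an overdetermined elliptic problem, Pacific Journal of Mathematics 250 (2011) 319–334.

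[14] J. Dávila, M. del Pino, M. Musso, M.H. Wheeler, Overhanging solitary water waves, arXiv:2409.01182.

[15] A. Ancona, On strong barriers and an inequality of Hardy for domains in $\mathbb R^n$, Journal of the London Mathematical Society 34 (1986) 274–290.

[16] H. Berestycki, F. Hamel, N. Nadirashvili, Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena, Communications in Mathematical Physics 253 (2005) 451–480.

[17] L. De Pascale, The Morse–Sard theorem in Sobolev spaces, Indiana University Mathematics Journal 50 (2001) 1371–1386.

[18] F. Hamel, N. Nadirashvili, A Liouville theorem for the Euler equations in the plane, Archive for Rational Mechanics and Analysis 233 (2019) 599–642.
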